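# LAVRENTIEV REGULARIZATION OF INDEFINITE PROBLEMS, WITH AND WITHOUT LANCZOS TRIDIAGONALIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Morigi, Reichel, and Sgallari observed that their iterative Lavrentiev method solves some symmetric indefinite ill-posed problems. This paper studies how much indefiniteness can be tolerated before and after the Lanczos reduction, for a bounded self-adjoint operator $H$. Without the reduction, a choice of positive shifts that converges for every solution exists if and only if the squared logarithmic lengths of the gaps in the negative spectrum have a divergent sum. With the reduction, no gaps are needed. Their first method, with discrepancy level $\varepsilon^s$ and with indefinite tridiagonal matrices admitted, converges for every $H$ and every nonzero solution in the range of $|H|^\nu$, provided that $\nu\ge 1/2$ and $0<s<(2\nu+1)/(2\nu+2)$. In the worst case, neither threshold can be improved. If the eigenvalues decay like $j^{-a}$ and $s$ is small enough, the reduction lowers the required value of $\nu$ from $1/(2a)$ to at most $1/(2a+2)$.

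*AMS subject classification:* 65J20, 65R30, 65F10, 42C05.

*Key words:* Ill-posed problem, indefinite operator, Lavrentiev regularization, Lanczos tridiagonalization, Christoffel function, discrepancy principle.

## 1 Introduction

Let $H$ be a bounded self-adjoint operator on a real separable Hilbert space, and consider the equation

$$Hx=g. \tag{1.1}$$

No sign condition is imposed. The spectrum of $H$ may accumulate at the origin from both sides, and it may contain an interval around the origin. The data are of the form

$$g=\hat g+e,\qquad \hat g=H\hat x,\qquad \|e\|\le\varepsilon, \tag{1.2}$$

where the desired solution $\hat x$ is orthogonal to the null space of $H$ and the bound $\varepsilon$ is known. We say that a method *converges for* $\hat x$ if it returns an approximation for all small $\varepsilon$ and all $e$ allowed by (1.2), and the supremum of the errors of these approximations tends to zero with $\varepsilon$.

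Lavrentiev regularization approximates $\hat x$ by the solution $x_\lambda$ of

$$(H+\lambda I)x=g,\qquad \lambda>0. \tag{1.3}$$

Its theory is well developed for positive semidefinite operators; see Groetsch and Guacaneme [5] and Nair and Tautenhahn [8]. The theory extends to operators with $\|(H+\lambda I)^{-1}\|\le C/\lambda$ for all $\lambda>0$; see Plato [11]. A self-adjoint operator with this property is positive semidefinite. Indefinite problems are usually treated by other means, such as the normal equations, a nonreal shift, or the MR-II iteration; see, e.g., [1] and Hanke [6, Chapter 6].

Morigi, Reichel, and Sgallari [7] project (1.3) onto a Krylov subspace by the Lanczos process, and determine $\beta=1/\lambda$ from a Gauss rule and the discrepancy level $\varepsilon^s$, $0<s<1$. They assume $H$ to be semidefinite, but the matrix in their Example 5.1 is indefinite. Their method works nevertheless, because the tridiagonal matrices it generates there are positive definite. They conclude that the Lanczos process widens the scope of Lavrentiev regularization.

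We ask by how much. Definiteness of the tridiagonal matrices cannot be the whole answer. It is lost for small $\varepsilon$ whenever $\hat x$ has a component in the negative spectral subspace; see Proposition 4.1. We therefore admit indefinite matrices, and compare the reach of (1.3) with that of its projection.

For (1.3), Theorem 2.3 gives a necessary and sufficient condition. Suppose, for instance, that the negative spectrum consists of distinct eigenvalues $-\mu_1<-\mu_2<\cdots$ tending to zero. Then a parameter choice that converges for all $\hat x$ exists if and only if

$$\sum_{j}\left(1-\frac{\mu_{j+1}}{\mu_j}\right)^2=\infty. \tag{1.4}$$

Thus $\mu_j=\exp(-j^p)$ is admissible exactly when $p\ge1/2$.

When this condition fails, smoothness has to compensate. We measure smoothness by the source condition

$$\hat x=|H|^\nu w, \tag{1.5}$$

with $w$ orthogonal to the null space of $H$. Eigenvalue decay is measured by constants $a\ge0$ and $A>0$ such that

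$$\text{for each } k=1,2,\dots,\text{ at most $k$ points of the spectrum lie outside } [-Ak^{-a},Ak^{-a}]. \tag{1.6}$$

Every $H$ satisfies (1.6) with $a=0$. For $a>0$, the condition holds if $H$ is compact and its $j$th largest eigenvalue in modulus is $O(j^{-a})$.

For $a>0$ and suitably small $s$, equation (1.3) can be made to converge when $\nu\ge1/(2a)$, and this bound is sharp. For $a=0$, no value of $\nu$ suffices. In contrast, Theorem 4.3 shows that Method 1 of [7] converges for $\hat x\neq0$ whenever

$$\nu\ge\frac1{2(a+1)},\qquad 0<s<1-\frac{1}{2(a+1)(\nu+1)}.$$

The Lanczos process is therefore worth at least one additional power of $j$ in the decay of the eigenvalues. For $a=0$, Theorem 5.1 shows that both thresholds are sharp in the worst case. We are not aware of earlier convergence results for (1.3), or for the method of [7], that allow negative spectrum to accumulate at the origin.

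Several tools have precedents. The series (1.4) is of the kind that occurs in Beurling's minimum principle for positive harmonic functions [2], and Lemma 2.1 is a variant of a weak-type estimate for Poisson integrals; see Sjögren [12]. The proof of Theorem 3.2 adapts the device of dividing out the zeros nearest the origin, used by Nemirovskii [9] and Hanke [6], to the residual polynomial of SYMMLQ [10]. The relation between Galerkin and minimal residuals is discussed by Cullum and Greenbaum [4]. Chen and Meurant [3] deduce from it that one of the first $n$ Galerkin residuals is within a factor $\sqrt{n+1}$ of the $n$th minimal residual. We need a version of this fact that is uniform in the shift.

The exposition proceeds as follows. Section 2 treats equation (1.3), Section 3 derives estimates for the Lanczos polynomials, and Section 4 applies them to the projected method. Section 5 contains examples and counterexamples, and Section 6 discusses what remains open.

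## 2 Parameter choice and gaps in the negative spectrum

Let $E(\cdot)$ be the projection-valued spectral measure of $H$, and write $E_t=E([-t,t])$. Let $S$ be the set of $t>0$ such that $-t$ is in the spectrum of $H$. For $0\le\alpha<\omega$, define

$$\Gamma(\alpha,\omega)=\sum_{(u,v)}\log^2\frac vu, \tag{2.1}$$

where the sum runs over the components $(u,v)$ of $(\alpha,\omega)\setminus S$. We call $\log(v/u)$ the logarithmic length of $(u,v)$. It is infinite if $u=0$. Thus $\Gamma(0,1)=\infty$ when $H$ is positive semidefinite.

Since $\Gamma(\alpha,\omega)\le\log^2(\omega/\alpha)$, the finiteness of $\Gamma(0,\omega)$ does not depend on $\omega$. Moreover, $\Gamma(\alpha,\omega)$ increases to $\Gamma(0,\omega)$ as $\alpha\searrow0$. If $S$ has at most $k$ points in $(\alpha,\omega)$, the Cauchy–Schwarz inequality gives

$$\Gamma(\alpha,\omega)\ge\frac{\log^2(\omega/\alpha)}{k+1}. \tag{2.2}$$

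For indefinite $H$, the discrepancy $\|Hx_\lambda-g\|=\lambda\|x_\lambda\|$ need not be monotone in $\lambda$. We use the following *minimal norm rule* with level $\rho=\rho(\varepsilon)$. Among all positive $\lambda\notin S$ with $\|Hx_\lambda-g\|\le\rho$, choose one for which $\|x_\lambda\|$ is within $\varepsilon$ of its infimum. When $H$ is positive semidefinite and $\rho=\varepsilon^s$, the infimum is attained at the parameter chosen in [7, (2.3)], whenever that parameter exists.

**LEMMA 2.1.** *Let $I_j$ be finitely many disjoint bounded open intervals with centers $c_j$ and lengths $d_j$. Let $\chi$ be a finite positive measure on $\mathbb R$ that vanishes on each $I_j$. Then*

$$\min_j\int\frac{d\chi(t)}{(t-c_j)^2}\le\frac{288\,\chi(\mathbb R)}{\sum_j d_j^2}.$$

PROOF. Denote the minimum by $y$, which we may assume to be positive. Let $B_{j,k}$ be the open interval with center $c_j$ and length $2^kd_j$. Splitting the integral over the sets $B_{j,k}\setminus B_{j,k-1}$ yields

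$$y\le16\,d_j^{-2}\sum_{k\ge1}4^{-k}\chi(B_{j,k}).$$

Since $\sum_{k\ge1}(2/3)^k=2$, each $j$ has an index $k=k(j)\geq1$ with

$$d_j^2\le32\,(3/8)^k\chi(B_{j,k})/y .$$

Fix $k$. Go through the indices $j$ with $k(j)=k$ in order of decreasing $d_j$, and select $j$ if $B_{j,k}$ is disjoint from the intervals selected before. Each $I_i$ with $k(i)=k$ then lies in the threefold concentric enlargement of a selected $B_{j,k}$ with $d_j\ge d_i$. Assign $i$ to one such $j$. The $I_i$ are disjoint, so the indices assigned to $j$ satisfy

$$\sum_i d_i^2\le3\cdot2^kd_j^2\le96\,(3/4)^k\chi(B_{j,k})/y .$$

Summation over the selected intervals, and then over $k$, proves the lemma. □

**PROPOSITION 2.2.** *Let $0<\alpha<\omega$ and $\Gamma=\Gamma(\alpha,\omega)>0$. There is a $\lambda\in(\alpha,\omega)\setminus S$ such that*

$$\|x_\lambda-\hat x\|\le C\,(1+\Gamma^{-1/2})\Big(\|E_{2\omega}\hat x\|+\frac\varepsilon\alpha\Big)+3\omega\|(|H|+\omega I)^{-1}\hat x\|, \tag{2.3}$$

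*where $C$ is an absolute constant. Suppose further that $\alpha$, $\omega$, and $\rho$ are functions of $\varepsilon$ such that $\rho$, $\omega/\rho$, and the first term on the right of (2.3) tend to zero with $\varepsilon$. Then the minimal norm rule with level $\rho$ converges for $\hat x$.*

PROOF. We have $x_\lambda-\hat x=(H+\lambda I)^{-1}(e-\lambda\hat x)$. Let $\chi_0$ be the sum of the scalar spectral measures of $E_{2\omega}\hat x$ and $e/\alpha$, and put

$$U(\lambda)=\int\frac{\lambda^2}{(t+\lambda)^2}\,d\chi_0(t).$$

For $\alpha<\lambda<\omega$ and $|t|>2\omega$, we have $\lambda/|t+\lambda|\le3\omega/(|t|+\omega)$. Therefore

$$\|x_\lambda-\hat x\|\le\sqrt{2U(\lambda)}+3\omega\|(|H|+\omega I)^{-1}\hat x\|.$$

The quotient $\lambda/|t+\lambda|$ is at most $1$ for $t\ge0$, and at most $1+\big|\log|t|-\log\lambda\big|^{-1}$ for $t<0$. Let $\chi$ be the image under $t\mapsto\log|t|$ of the part of $\chi_0$ on the negative axis. Then

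$$U(\lambda)\le2\chi_0(\mathbb R)+2\int\frac{d\chi(u)}{(u-\log\lambda)^2}.$$

Take finitely many components of $(\alpha,\omega)\setminus S$ that contribute at least $\Gamma/2$ to (2.1), and apply Lemma 2.1 to their images under the logarithm. We obtain a $\lambda$ with $U(\lambda)\le(2+1152/\Gamma)\chi_0(\mathbb R)$. This shows (2.3).

The last term in (2.3) tends to zero with $\omega$ by dominated convergence. Under the additional hypotheses, the parameter just found therefore satisfies $\|x_\lambda\|\le\|\hat x\|+o(1)$ and $\lambda\|x_\lambda\|=o(\rho)$. In particular, it competes in the minimal norm rule for small $\varepsilon$.

Along any sequence of data with $\varepsilon\to0$, the vectors $x$ chosen by the rule thus satisfy $\limsup\|x\|\le\|\hat x\|$ and $Hx\to\hat g$. Every weak accumulation point solves $Hx=\hat g$ and has norm at most $\|\hat x\|$, so it equals $\hat x$. Weak convergence and the bound on the norms imply strong convergence. □

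**THEOREM 2.3.** *A parameter choice for (1.3) that converges for every $\hat x$ exists if and only if $\Gamma(0,1)=\infty$. More precisely:*

(i) *If $\Gamma(0,1)=\infty$, there is a level $\rho(\varepsilon)$, depending only on $H$, with which the minimal norm rule converges for every $\hat x$.*

(ii) *If $\Gamma(0,1)<\infty$, there are $\hat x$ and $c>0$ such that, for all $\lambda>0$, every solution $x$ of $(H+\lambda I)x=\hat g$ satisfies $\|x-\hat x\|\ge c$.*

PROOF. (i) Let $\alpha=\sqrt\varepsilon$. For each fixed $\omega$, we have $\Gamma(\alpha,\omega)\to\infty$ as $\varepsilon\to0$. Hence $\omega(\varepsilon)$ can be chosen to tend to zero so slowly that $\Gamma(\alpha,\omega)\ge1$ for all small $\varepsilon$. Since $\|E_{2\omega}\hat x\|\to0$, Proposition 2.2 applies with $\rho=\sqrt\omega$.

(ii) We first cover $(0,1)$ by open intervals $J_1,J_2,\dots$ that meet $S$ and whose logarithmic lengths $d_i$ are square summable.

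Each component $(u,v)$ of $(0,1)\setminus S$ has $u\in S$. Cover it by $(u^2/v,v)$, which contains $u$ and has twice the logarithmic length. For $k\ge1$, cover the part of $S$ in $[\exp(-k),\exp(1-k)]$ by at most $2^k+1$ open intervals of logarithmic length $2^{1-k}$ that meet $S$. Together, these intervals have the required properties.

Choose positive numbers $c_i\to\infty$ with $\sum c_id_i^2<\infty$. By separability, there is a vector $\xi$ whose scalar spectral measure $\sigma_\xi$ has the whole spectrum as its support. In particular, $\sigma_\xi(-J_i)>0$. Define

$$G(t)=\sum_i\frac{c_id_i^2}{\sigma_\xi(-J_i)}\mathbf 1_{-J_i}(t),\qquad \hat x=G^{1/2}(H)\,\xi .$$

Then $\|\hat x\|^2=\sum c_id_i^2$ and $\|E(-J_i)\hat x\|^2\ge c_id_i^2$. Since $G(0)=0$, the vector $\hat x$ is orthogonal to the null space of $H$.

A solution of $(H+\lambda I)x=\hat g$ satisfies

$$(H+\lambda I)(\hat x-x)=\lambda\hat x. \tag{2.4}$$

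The $d_i$ are bounded, so there is a constant $C$ with $|\lambda-t|\le Cd_i\lambda$ for all $\lambda,t\in J_i$. Applying $E(-J_i)$ to (2.4) gives $\|\hat x-x\|\ge\sqrt{c_i}/C$ for $\lambda\in J_i$. For $\lambda\ge1$, equation (2.4) gives $\|\hat x-x\|\ge\|\hat x\|/(\|H\|+1)$. This proves (ii).

Exact data are allowed by (1.2) for every $\varepsilon$. Hence (ii) rules out every parameter choice. □

When the negative spectrum is a sequence $-\mu_j$ as in Section 1, the condition $\Gamma(0,1)=\infty$ is equivalent to (1.4). It fails for $\mu_j=\exp(-j^p)$ with $0<p<1/2$. The next result gives cases in which the level $\varepsilon^s$ of [7] can be used.

**COROLLARY 2.4.** *The minimal norm rule with level $\varepsilon^s$ converges*

(i) *for every $\hat x$ and every $0<s<1$, if the negative spectrum is a sequence $-\mu_j$ with $\mu_j\le C\exp(-c\sqrt j)$ for some $C,c>0$;*

(ii) *for $\hat x$ of the form (1.5), if (1.6) holds with $a>0$, $\nu\ge1/(2a)$, and $0<s<2a/(2a+1)$.*

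PROOF. (i) Take $\omega=\varepsilon^{s_1}$ and $\alpha=\varepsilon^{s_2}$ with $s<s_1<s_2<1$. The interval $(\alpha,\omega)$ contains $O(\log^2\varepsilon)$ points of $S$. By (2.2), $\Gamma(\alpha,\omega)$ is bounded away from zero, and Proposition 2.2 applies.

(ii) Take $\omega=2\alpha=\varepsilon^{s_1}$ with $s<s_1<2a/(2a+1)$. Now (2.2) gives $\Gamma^{-1/2}=O(\omega^{-1/(2a)})$. Moreover, $\|E_{2\omega}\hat x\|=o(\omega^\nu)$ and $\varepsilon\,\omega^{-1-1/(2a)}\to0$. Proposition 2.2 applies again. □

## 3 Lanczos tridiagonalization and Christoffel functions

Started with $g\ne0$, the Lanczos process produces after $\ell$ steps a symmetric tridiagonal matrix $T_\ell$ and an orthonormal basis $V_\ell$ of

$$\mathcal K_\ell=\operatorname{span}\{g,Hg,\dots,H^{\ell-1}g\}.$$

Let $\sigma$ be the scalar spectral measure of $g$, and let $N\le\infty$ be the number of points in its support. If $N$ is finite, the process breaks down at step $N$, and $\mathcal K_N$ is invariant under $H$.

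We write $\mathcal P_n$ for the real polynomials of degree at most $n$, and $\|u\|_\sigma=\|u(H)g\|$ for their norm in $L^2(\sigma)$. The polynomials $\pi_j(t)=\det(tI-T_j)$, with $\pi_0=1$, are the monic orthogonal polynomials of $\sigma$. For $j<N$, put $p_j=\pi_j/\|\pi_j\|_\sigma$. If $N$ is finite, then $\|\pi_N\|_\sigma=0$.

Define

$$M_n=\min\{\|u\|_\sigma:\ u\in\mathcal P_n,\ u(0)=1\},\qquad K_n(z)=\sum_{j=0}^n|p_j(z)|^2,$$

the latter for $n<N$ and complex $z$. The function $K_n$ does not depend on the orthonormal basis of $\mathcal P_n$ used to form it, and

$$|u(z)|^2\le K_n(z)\|u\|_\sigma^2\quad(u\in\mathcal P_n),\qquad M_n^2=1/K_n(0); \tag{3.1}$$

see Szegő [13, Section 3.1]. The number $M_n$ is the least residual norm attainable in $\mathcal K_n$. In the semidefinite case, $M_n^2$ is the Gauss–Radau weight at the origin that appears in [7, Proposition 3.3].

In this section, $h$ is a positive nondecreasing function such that, for some $m>0$,

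$$\|E_tg\|\le h(t),\qquad h(yt)\le y^mh(t),\qquad t>0,\ y\ge1. \tag{3.2}$$

For odd $k$, define the polynomial $D_k\in\mathcal P_{k-1}$ by $D_k(\sin\vartheta)=\sin(k\vartheta)/(k\sin\vartheta)$. It satisfies $D_k(0)=1$ and

$$|D_k(t)|\le\min\Big\{1,\frac1{k|t|}\Big\}\quad(|t|\le1),\qquad D_k(t)\ge\frac12\quad\Big(|t|\le\frac1k\Big). \tag{3.3}$$

**PROPOSITION 3.1.** *Assume (1.6) and (3.2), and let $\kappa=1/(a+1)$. For $0<\tau\le1$, there is an $n\le C\tau^{-\kappa}$ with $M_n\le C_1h(\tau)$. Here $C_1$ depends only on $m$, and $C$ only on $a$, $A$, and $m$.*

PROOF. Let $k$ be the smallest odd positive integer with $Ak^{-a-1}\le\tau$. Put $\Lambda=Ak^{-a}$ and $d=\lceil m\rceil+1$, and consider

$$u(t)=D_k(t/\Lambda)^d\prod_i(1-t^2/t_i^2),$$

where the $t_i$ are the spectral points outside $[-\Lambda,\Lambda]$. The degree of $u$ is at most $(d+2)k\le C\tau^{-\kappa}$, and $u(0)=1$. On the spectrum, $|u(t)|\le\min\{1,(\tau/|t|)^d\}$. Hence

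$$\|u\|_\sigma^2\le h(\tau)^2+\sum_{i\ge0}4^{-id}h(2^{i+1}\tau)^2\le(1+2\cdot4^m)\,h(\tau)^2.\qquad\square$$

The next theorem takes the place of definiteness. Individual Ritz values may come arbitrarily close to the origin. However, $K_n$ remains controlled on a disk around the origin as long as the minimal residual is large compared with the data near the origin.

**THEOREM 3.2.** *Assume (3.2). There is a constant $C_2$, depending only on $m$, with the following property. If $1\le n<N$ and $M_{n-1}>C_2h(\tau)$, then*

$$K_n(z)\le6K_n(0)\qquad\text{for all complex } z \text{ with } |z|\le\tau. \tag{3.4}$$

PROOF. The confluent Christoffel–Darboux formula gives

$$\pi_{n+1}'(0)\pi_n(0)-\pi_n'(0)\pi_{n+1}(0)=\|\pi_n\|_\sigma^2K_n(0)>0.$$

Hence some linear combination $r$ of $\pi_n$ and $\pi_{n+1}$ satisfies $r(0)=1$ and $r'(0)=0$. This polynomial is orthogonal to $\mathcal P_{n-1}$. It is a multiple of the characteristic polynomial of $T_n$, or of $T_{n+1}$ with its last diagonal entry changed. Its zeros $\zeta_j$ are therefore real and simple, and

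$$r(t)=\prod_j(1-t/\zeta_j),\qquad\sum_j1/\zeta_j=0.$$

Put $\Omega=(\sum_j\zeta_j^{-2})^{1/2}$. We first show that

$$M_{n-1}\le C\,h(1/\Omega), \tag{3.5}$$

with $C$ depending only on $m$.

There are zeros of both signs. Let $\zeta_-<0<\zeta_+$ be the ones adjacent to the origin, and set

$$\psi(t)=(1-t/\zeta_-)(1-t/\zeta_+),\qquad q=r/\psi\in\mathcal P_{n-1},\qquad J=[\tfrac54\zeta_-,\tfrac54\zeta_+].$$

Orthogonality of $r$ and $q$ means that $\int\psi q^2\,d\sigma=0$. Outside $J$ we have $1+4\psi<0$, and everywhere $|\psi(t)|\le(1+\Omega|t|)^2$. Since $q(0)=1$, it follows that

$$M_{n-1}^2\le\int q^2d\sigma=\int(1+4\psi)q^2d\sigma\le5\int_J(1+\Omega|t|)^2q^2d\sigma. \tag{3.6}$$

We next bound $q$ on $J$. There is an absolute constant $0<c<1$ such that

$$|1-y|\exp(y)\le\exp\big(-c\min\{y^2,|y|\}\big),\qquad y\le5/4. \tag{3.7}$$

Indeed, for $y<1$ the function $\log(1-y)+y$ is negative except at $y=0$. It behaves like $-y^2/2$ near zero and like $-|y|$ as $y\to-\infty$. On $[1,5/4]$, the left-hand side of (3.7) is at most $\exp(5/4)/4<1$.

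Let $t\in J$ and $y_j=t/\zeta_j$. Then all $y_j\le5/4$, and $\sum y_j=0$. Hence

$$|q(t)|=\exp(y_-+y_+)\prod_{j\ne\pm}|1-y_j|\exp(y_j).$$

Moreover, $\exp(y_\pm)\le\exp(5/2-|y_\pm|)$. With $Y=(\sum y_j^2)^{1/2}=\Omega|t|$, we have

$$\sum_j\min\{y_j^2,|y_j|\}\ge\min\{Y^2,Y\}\ge Y-1 .$$

Thus (3.7) yields $|q(t)|\le\exp(6-c\Omega|t|)$ on $J$. Substitution into (3.6) gives, with an absolute constant $C'$,

$$M_{n-1}^2\le C'\int\exp(-c\Omega|t|)\,d\sigma\le C'\sum_{k\ge0}\exp(-ck)\,h\Big(\frac{k+1}\Omega\Big)^2.$$

In view of (3.2), this shows (3.5).

Take $C_2=2^mC$. If $1/\Omega<2\tau$, then (3.5) gives $M_{n-1}\le C_2h(\tau)$, contrary to the hypothesis. Hence $\Omega\tau\le1/2$.

The polynomials $u_j=r/(1-t/\zeta_j)$ are mutually orthogonal, because for $i\neq j$ the product $u_iu_j$ equals $r$ times an element of $\mathcal P_{n-1}$. If $r$ has degree $n+1$, they form a basis of $\mathcal P_n$. If $r$ has degree $n$, they form an orthogonal basis together with $r$. In either case, every basis polynomial has the value $1$ at the origin.

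For $|z|\le\tau$, we have $|1-z/\zeta_j|\ge1/2$ and

$$|r(z)|^2\le\exp\sum_j\Big(-\frac{2\operatorname{Re}z}{\zeta_j}+\frac{|z|^2}{\zeta_j^2}\Big)=\exp(\Omega^2|z|^2)\le\exp(1/4).$$

Every basis polynomial therefore has squared modulus at most $4\exp(1/4)<6$ at $z$. Forming $K_n$ from this basis, after normalization, proves (3.4). □

## 4 Convergence of the computed approximate solutions

Fix $0<s<1$ and $\eta>1$, and write $\rho=\varepsilon^s$ and $\theta=(\eta^2-1)^{1/2}$. We assume that $\rho<\|g\|$. When $\pi_\ell(-\lambda)\ne0$, the Galerkin solution of (1.3) in $\mathcal K_\ell$ is

$$x_\ell(\lambda)=\|g\|\,V_\ell(T_\ell+\lambda I)^{-1}e_1,$$

where $e_1$ is the first axis vector. The Gauss rule $\phi_\ell(\beta)$ of [7, (3.5)] equals $\lambda^2\|x_\ell(\lambda)\|^2$ for $\beta=1/\lambda$.

Method 1 of [7] determines, for $\ell=1,2,\dots$, a root $\lambda_\ell>0$ of

$$\lambda\|x_\ell(\lambda)\|=\rho. \tag{4.1}$$

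It returns $x_\ell=x_\ell(\lambda_\ell)$ as soon as

$$\|Hx_\ell-g\|\le\eta\rho. \tag{4.2}$$

If $T_\ell$ is not positive definite, equation (4.1) may have several roots or none. We allow *any* positive root to be taken, and we skip the step if there is none. The method is otherwise unchanged, and all results below hold for every choice of roots.

The Galerkin residual $g-(H+\lambda I)x_\ell(\lambda)$ equals $\pi_\ell(H)g/\pi_\ell(-\lambda)$ and is orthogonal to $\mathcal K_\ell$. Therefore, as in [7, Theorem 4.1], the test (4.2) is equivalent to

$$\|\pi_\ell\|_\sigma\le\theta\rho\,|\pi_\ell(-\lambda_\ell)|. \tag{4.3}$$

Furthermore,

$$\lambda\|x_\ell(\lambda)\|\ge\frac{\lambda\|g\|}{\|H\|+\lambda},\qquad\text{whence}\qquad\lambda_\ell\le\frac{\|H\|\rho}{\|g\|-\rho}. \tag{4.4}$$

**PROPOSITION 4.1.** *Let $E((-\infty,0))\hat x\ne0$. For all sufficiently small $\varepsilon$, the method cannot stop at a step where $T_\ell$ is positive semidefinite.*

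PROOF. If $\pi_\ell$ has no negative zeros, then $|\pi_\ell(t)|\ge|\pi_\ell(-\lambda_\ell)|$ for $t\le-\lambda_\ell$. In this case, (4.3) implies $\|E((-\infty,-\lambda_\ell])g\|\le\theta\rho$. Choose $t_0>0$ with $E((-\infty,-t_0])\hat g\ne0$. By (4.4), $\lambda_\ell<t_0$ for small $\varepsilon$. Then $\|E((-\infty,-t_0])\hat g\|\le\theta\rho+\varepsilon$, which is false for small $\varepsilon$. □

**PROPOSITION 4.2.** *Assume (1.6), and let $\kappa=1/(a+1)$. Let $F$ be nondecreasing and satisfy, for some $m\geq1$,*

$$\|E_t\hat x\|\le F(t),\qquad F(yt)\le y^{m-1}F(t),\qquad t>0,\ y\ge1.$$

*Put $h(t)=tF(t)+\varepsilon$. There are positive constants $c$ and $C$, depending only on $a$, $A$, $m$, and $\eta$, with the following property. If $0<\tau\le1$ and*

$$2\eta\rho\le\|g\|,\qquad 12\|H\|\rho\le\tau\|g\|,\qquad \tau^{-\kappa/2}h(\tau)\le c\rho, \tag{4.5}$$

*then the method stops at a step $\ell\le C\tau^{-\kappa}$, and $\|x_\ell-\hat x\|\le C\rho/\tau$.*

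PROOF. The function $h$ satisfies (3.2). Let $C_0=\max\{C_1,C_2,5\}$, and let $n$ be the first index with $M_n\le C_0h(\tau)$. Proposition 3.1 gives $n\le C\tau^{-\kappa}$. We require $c\le1/C_0$, so that $C_0h(\tau)\le\rho<\|g\|=M_0$ and $n\ge1$. If $N$ is finite, then $M_N^2\le\sigma(\{0\})\le h(\tau)^2$, and hence $n\le N$.

*Stability on $\mathcal K_n$.* Let $v=u(H)g$ with $u\in\mathcal P_{n-1}$. The bound (3.4) holds for $K_{n-1}$, by Theorem 3.2 if $n\ge2$ and trivially if $n=1$. Together with (3.1), it gives

$$\|E_\tau v\|\le h(\tau)\max_{|t|\le\tau}|u(t)|\le\frac{\sqrt6\,h(\tau)}{M_{n-1}}\|v\|\le\frac12\|v\|.$$

Consequently,

$$\|Hv\|\ge\frac\tau2\|v\|,\qquad v\in\mathcal K_n. \tag{4.6}$$

*Termination.* We claim that some $1\le j\le n$ satisfies

$$\pi_j(-\lambda)\ne0,\qquad\|\pi_j\|_\sigma\le\theta\rho\,|\pi_j(-\lambda)|,\qquad 0\le\lambda\le\tau/6. \tag{4.7}$$

If $n=N$, then $\mathcal K_n$ is invariant. By (4.6), all eigenvalues of $T_n$ have modulus at least $\tau/2$. Since $\|\pi_n\|_\sigma=0$, we can take $j=n$.

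Let $n<N$. By Theorem 3.2, the vector $P(z)=(p_0(z),\dots,p_n(z))$ has norm at most $\sqrt6/M_n$ for $|z|\le\tau$. By Cauchy's estimate, its $i$th Taylor coefficient has norm at most $\sqrt6\,\tau^{-i}/M_n$. Put

$$\Delta_j=\max_{|z|\le\tau/6}|p_j(z)-p_j(0)|.$$

Minkowski's inequality gives

$$\Big(\sum_{j=0}^n\Delta_j^2\Big)^{1/2}\le\frac{\sqrt6}{M_n}\sum_{i\ge1}6^{-i}<\frac1{2M_n}.$$

Since $\|P(0)\|=1/M_n$, the vector with entries $\max\{|p_j(0)|-\Delta_j,0\}$ has norm at least $1/(2M_n)$. Hence some $0\le j\le n$ satisfies

$$\min_{|z|\le\tau/6}|p_j(z)|\ge\frac1{2M_n\sqrt{n+1}}.$$

The denominator is at most a constant multiple of $\tau^{-\kappa/2}h(\tau)$. It is therefore at most $\theta\rho$ if $c$ is small enough. The index $j=0$ is excluded, because $p_0=1/\|g\|<1/(\theta\rho)$. This proves (4.7).

The function $\lambda\|x_j(\lambda)\|$ is continuous on $[0,\tau/6]$ and vanishes at zero. By (4.4) and (4.5), it is at least $\rho$ at $\tau/6$. Thus (4.1) has a positive root at step $j$. By (4.4) and (4.5), all such roots are at most $\tau/6$, and by (4.7) each of them satisfies (4.3). The method therefore stops at some step $\ell\le j\le n$.

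*The error.* We construct $x^*\in\mathcal K_n$ with

$$\|Hx^*-g\|\le C_0h(\tau),\qquad\|E_{\tau/4}x^*\|\le4h(\tau)/\tau. \tag{4.8}$$

If $n=N$, take $x^*=x_n(0)$, for which both norms vanish. If $n<N$, let

$$u(z)=M_n^2\sum_{j=0}^np_j(0)p_j(z).$$

Then $u(0)=1$ and $\|u\|_\sigma=M_n$. By (3.4) and the Cauchy–Schwarz inequality, $|u(z)|\le\sqrt6$ for $|z|\le\tau$. The maximum principle shows that $q(z)=(1-u(z))/z$ is bounded by $4/\tau$ on this disk. Hence $x^*=q(H)g$ satisfies (4.8).

Splitting $x^*-\hat x$ by the projection $E_{\tau/4}$ now yields

$$\|x^*-\hat x\|\le\frac{4h(\tau)}\tau+F(\tau)+\frac4\tau\big(C_0h(\tau)+\varepsilon\big)\le(4C_0+9)\frac{h(\tau)}\tau .$$

Finally, $x_\ell-x^*\in\mathcal K_n$. It follows from (4.2), (4.6), and (4.8) that

$$\|x_\ell-x^*\|\le\frac2\tau\big(\eta\rho+C_0h(\tau)\big).$$

Since $h(\tau)\le c\rho$, the proposition follows. □

**THEOREM 4.3.** *Let $H$ be bounded and self-adjoint, assume (1.6), and put $\kappa=1/(a+1)$. Let $\hat x\ne0$ satisfy (1.5), let $\eta>1$, and assume that*

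$$\nu\ge\frac\kappa2,\qquad0<s<1-\frac{\kappa}{2\nu+2}. \tag{4.9}$$

*Then the method converges for $\hat x$. If $\nu>\kappa/2$, the stopping index and the error satisfy*

$$\ell=O\big(\varepsilon^{-2s\kappa/(2\nu+2-\kappa)}\big),\qquad\|x_\ell-\hat x\|=O\big(\varepsilon^{s(2\nu-\kappa)/(2\nu+2-\kappa)}\big). \tag{4.10}$$

*In this case, the constants and the admissible range of $\varepsilon$ depend on $\hat x$ only through an upper bound for $\|w\|$ and a positive lower bound for $\|\hat g\|$.*

PROOF. We may assume $\varepsilon$ to be so small that $\|g\|\ge\|\hat g\|/2\ge2\eta\rho$. The upper bound on $s$ in (4.9) is equivalent to

$$\varepsilon=o\big(\rho^{(\nu+1)/(\nu+1-\kappa/2)}\big). \tag{4.11}$$

Let $\nu>\kappa/2$ and $\|w\|\le R$. Apply Proposition 4.2 with $F(t)=Rt^\nu$, $m=\nu+1$, and $\tau$ defined by

$$R\tau^{\nu+1-\kappa/2}=c\rho/2.$$

Then $\tau\to0$ and $\rho/\tau\to0$. By (4.11), $\varepsilon\tau^{-\kappa/2}=o(\rho)$. Hence (4.5) holds for small $\varepsilon$, and the conclusion of the proposition is (4.10).

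Let $\nu=\kappa/2$, and take the constants $c$ and $C$ that belong to $m=\nu+2$. Fix $L\ge24\|H\|/\|\hat g\|$. Since $\|E_tw\|\to0$ as $t\to0$, there is a $B>0$ such that

$$\|E_t\hat x\|\le F(t):=t^\nu\Big(\frac c{2L}+Bt\Big),\qquad t>0.$$

For $\tau=L\rho$, it follows from (4.11) that

$$\tau^{-\kappa/2}h(\tau)=\frac{c\rho}2+BL^2\rho^2+\varepsilon(L\rho)^{-\kappa/2}=\frac{c\rho}2+o(\rho).$$

Thus (4.5) holds for small $\varepsilon$, and the error is at most $C/L$. Since $L$ can be arbitrarily large, the method converges. □

REMARK 4.1. With $a=0$, the theorem applies to every bounded self-adjoint operator. In particular, any $0<s<2/3$ gives convergence for all nonzero $\hat x$ in the range of $|H|^{1/2}$. If the eigenvalues of $H$ decay faster than every power, then all $\nu>0$ and $0<s<1$ are covered.

REMARK 4.2. The constants in (4.10) do not depend on the dimension of the space. The bounds therefore hold uniformly over any family of discretizations with common values of $a$ and $A$, common upper bounds for $\|H\|$ and $\|w\|$, and a common positive lower bound for $\|\hat g\|$.

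## 5 Examples and counterexamples

The first two examples show that the projected method converges in situations where no choice of $\lambda$ in (1.3) does.

**Example 5.1.** Let $a>0$, and let $Hu_{\pm j}=\pm j^{-a}u_{\pm j}$, $j\ge1$, for an orthonormal basis $\{u_{\pm j}\}$. Condition (1.6) holds with $A=2^a$. Given $0\le\nu<1/(2a)$, choose $b$ with $1/2+a\nu<b<1$, and put

$$\hat x=\sum_{j\ge1} j^{-b}u_{-j}.$$

This vector satisfies (1.5). For $(j+1)^{-a}\le\lambda\le j^{-a}$, we have $|\lambda-j^{-a}|\le C\lambda/j$. The component of (2.4) along $u_{-j}$ therefore shows that every solution of (1.3) with exact data satisfies $\|x-\hat x\|\ge j^{1-b}/C$. For $\lambda\ge1$, equation (2.4) gives $\|x-\hat x\|\ge\|\hat x\|/2$.

Hence no parameter choice converges for $\hat x$, and the bound on $\nu$ in Corollary 2.4(ii) is sharp. If $1/(2a+2)\le\nu<1/(2a)$ and $s$ satisfies (4.9), the projected method does converge for this $\hat x$. □

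**Example 5.2.** Let $H$ be multiplication by $t$ on $L^2(-1,1)$, and let $\hat g(t)=|t|^{\gamma/2}$ with $\gamma>1$. The solution $\hat x=\hat g/t$ satisfies (1.5) exactly when $\gamma>2\nu+1$.

With exact data, equation (1.3) has no solution in $L^2(-1,1)$ for any $0<\lambda<1$, however large $\gamma$ is. For $\lambda\ge1$, any solution is at distance at least $\|\hat x\|/2$ from $\hat x$. Nevertheless, by Theorem 4.3, the projected method converges when $\gamma>2$ and $0<s<\gamma/(\gamma+1)$. □

For exact data in Example 5.2, we have $d\sigma=|t|^\gamma dt$ on $[-1,1]$. The orthonormal polynomials are expressed by Jacobi polynomials:

$$p_{2k}(t)=\pm(2k+\alpha+1)^{1/2}P_k^{(\alpha,0)}(1-2t^2),\qquad p_{2k+1}(t)=\pm(2k+\alpha+2)^{1/2}\,t\,P_k^{(\alpha+1,0)}(1-2t^2),$$

where $\alpha=(\gamma-1)/2$. We use the classical estimate [13, Theorem 7.32.2]: for fixed $\alpha\ge0$,

$$|P_k^{(\alpha,0)}(\cos\vartheta)|\le Ck^{-1/2}\min\{k,1/\vartheta\}^{\alpha+1/2},\qquad k\ge1,\quad0\le\vartheta\le\pi/2.$$

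Applied with $\alpha$ and $\alpha+1$, and with $|t|=\sin(\vartheta/2)$, it yields

$$|p_j(t)|\le C\min\{j+1,\,1/|t|\}^{\gamma/2},\qquad j\ge0,\quad|t|\le1/2. \tag{5.1}$$

**THEOREM 5.1.** *For $a=0$, the thresholds in (4.9) are sharp in the following sense.*

(i) *Let $0\le\nu<1/2$. There are $H$ and $\hat x\ne0$ satisfying (1.5) such that, for all $0<s<1$ and $\eta>1$ and with exact data, the norm of any iterate that satisfies (4.1) and (4.2) tends to infinity as $\varepsilon\to0$.*

(ii) *Let $\nu\ge1/2$ and $(2\nu+1)/(2\nu+2)<s<1$. There are $H$ and constants $R,c>0$ with the following property. For every $\eta>1$ and all sufficiently small $\varepsilon$, there are $\hat x$ of the form (1.5) with $\|w\|\le R$ and $\|\hat g\|\ge c$, and an error with $\|e\|\le\varepsilon$, for which the method never stops.*

PROOF. (i) Take Example 5.2 with $2\nu+1<\gamma<2$. By (4.4), $\lambda_\ell\le1/2$ for small $\varepsilon$. The test (4.3) and the bound (5.1) then give

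$$1\le\theta\rho\,|p_\ell(-\lambda_\ell)|\le C\theta\rho\,\lambda_\ell^{-\gamma/2}.$$

Hence $\|x_\ell\|=\rho/\lambda_\ell\ge(C\theta)^{-2/\gamma}\rho^{1-2/\gamma}$, which tends to infinity.

(ii) Choose $\gamma>2\nu+1$ with $\gamma/(\gamma+1)<s$. Let $\sigma$ and $p_j$ be as in (5.1), and let $0<b_j\le1$ be the coefficients in the recurrence $tp_j=b_{j+1}p_{j+1}+b_jp_{j-1}$.

Let $H_n$ be the Jacobi operator with zero diagonal and off-diagonal entries

$$b_1,\dots,b_n,\tfrac12,\tfrac12,\dots,$$

and let $H=\bigoplus_{n\geq1}H_n$. Then $\|H\|\le2$. Let $g$ be the first axis vector of the $n$th summand, scaled so that $\|g\|^2=\sigma([-1,1])$. Denote its spectral measure by $\sigma_n$ and the associated orthonormal polynomials by $\tilde p_j$. Then $\tilde p_j=p_j$ for $j\le n$, so the norms of $L^2(\sigma_n)$ and $L^2(\sigma)$ agree on $\mathcal P_n$. Below, $C$ denotes constants independent of $n$.

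We first split $g$ into exact data and error. Fix an integer $d$ with $2d>\gamma+1$, and let $n\ge d$. For $d/n\le t\le1$, let $k$ be the largest odd integer not exceeding $1/t$. Then $D_k^d\in\mathcal P_n$, and (3.3) gives

$$\sigma_n([-t,t])\le4^d\int D_k^{2d}\,d\sigma_n=4^d\int_{-1}^1D_k(y)^{2d}|y|^\gamma dy\le Ct^{\gamma+1}. \tag{5.2}$$

Put $e=E_{d/n}g$ and $\hat g=g-e$. Then $\|e\|\le Cn^{-(\gamma+1)/2}$. Moreover, $\hat g=H|H|^\nu w$ for a vector $w$ orthogonal to the null space, with

$$\|w\|^2=\int_{|t|>d/n}|t|^{-2\nu-2}\,d\sigma_n(t).$$

Since $\gamma+1>2\nu+2$, a dyadic decomposition and (5.2) bound this integral independently of $n$. Given a small $\varepsilon$, we can therefore choose $n=O(\varepsilon^{-2/(\gamma+1)})$ such that $\|e\|\le\varepsilon$ and $\|\hat g\|\ge\|g\|/2$.

It remains to bound the $\tilde p_j$ for $|t|\le1/2$. By (5.1) and one step of the recurrence, $|\tilde p_j(t)|\le Cn^{\gamma/2}$ for $j\le n+1$. For $j\ge n+1$, the recurrence reads $\tilde p_{j+1}=2t\tilde p_j-\tilde p_{j-1}$. It leaves the quantity

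$$\tilde p_j^2-2t\,\tilde p_j\tilde p_{j-1}+\tilde p_{j-1}^2$$

unchanged, and this quantity is at least $\tilde p_j^2/2$. Thus $|\tilde p_j(t)|\le Cn^{\gamma/2}$ for all $j$.

For small $\varepsilon$, all roots of (4.1) are at most $1/2$, by (4.4). Consequently,

$$\theta\rho\,|\tilde p_\ell(-\lambda_\ell)|\le C\theta\,\varepsilon^{s-\gamma/(\gamma+1)}<1$$

for every $\ell$, and the test (4.3) is never satisfied. □

## 6 Conclusion and discussion

The observation in [7] that the Lanczos process widens the scope of Lavrentiev regularization remains true in the limit of small noise, although the tridiagonal matrices then cease to be definite. The unreduced equation handles all solutions exactly when the negative spectrum has enough gaps, in the sense of Theorem 2.3. The reduced equation needs no gaps. It converges for every bounded self-adjoint operator if the solution has half a power of smoothness and $s$ is below the threshold (4.9).

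Some questions are left open. For $a>0$, we have shown that the smoothness exponent $1/(2a+2)$ is sufficient, but not that it is necessary. The case of equality in the bound on $s$ is not covered. We do not claim that the rate (4.10) is sharp, and it is below the optimal order $\varepsilon^{\nu/(\nu+1)}$ attained by MR-II [6]. Finally, the analysis assumes exact arithmetic and does not include the range restricted Method 2 of [7].
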